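# A Short Proof of the Sample Complexity of R-MAX in Dec-POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Planning in a decentralized partially observable Markov decision process (Dec-POMDP) is intractable, yet centralized training allows a good joint policy to be learned from polynomially many episodes. Zhang, Lu, Garg and Foerster show this for an adaptation of R-MAX. Their proof passes through an auxiliary Dec-POMDP, two simulation lemmas and an induced inequality. We replace all of these by one telescoping sum, stopped at the first unknown state-action pair. The resulting proof quotes only the inequalities of Hoeffding and Markov, and it improves their bound by a factor of $\ln(1/\delta)$. Finally, we settle an ambiguity in the algorithm. Unknown pairs must be absorbing, as the original proof assumes: with one-step self-loops, the theorem fails on a two-state example.

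## 1 Introduction

In a Dec-POMDP, a team of agents shares a reward, but each agent acts on its own observations. Finding an optimal joint policy is NEXP-complete [1]. This hardness need not cost samples. A learner that sees the state during training can fit one model of the environment and compare all joint policies inside it.

Zhang et al. [15, Theorem 5.1] make this precise for their *Adapted R-MAX* algorithm. Following the usual analysis of R-MAX, they place a third process $D_K$ between the environment $D$ and the learned model $\hat D_K$. Two simulation lemmas compare $\hat D_K$ with $D_K$. An optimism statement and a prefix-suffix decomposition of trajectories then compare $D_K$ with $D$. In all, the proof has six lemmas, two corollaries and two facts.

We observe that the third process is unnecessary. Take a real episode, and raise every reward to 1 from the first unknown pair onward. This raised return differs from the model's prediction by a sum of one-step errors, all at known pairs. It is also at least the real return, with equality unless an unknown pair occurs. These two observations give accuracy, optimism and exploration together.

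**Summary of contributions.**

1. We prove the theorem of [15] from three short lemmas. The proof uses a single value function, and it needs no auxiliary Dec-POMDP, Bellman optimality operator or separate reward and transition estimates.
2. We obtain explicit constants and remove a factor of $\ln(1/\delta)$ from the number of episodes.
3. The text of [15] describes unknown pairs in two inequivalent ways. We prove the theorem for the description used in its proof, and we show that the theorem is false for the other.

## 2 Related Work

**Analyses of R-MAX.** Known states, the simulation lemma and the explore-or-exploit principle are due to Kearns and Singh [9], and R-MAX is due to Brafman and Tennenholtz [2]. The analyses of Kakade [8], Strehl et al. [13] and Jiang [6] all use an intermediate known-state MDP. The last two are the basis of [15], which is the work closest to ours. We keep the overall explore-or-exploit plan of these papers. Lobel and Parr [12] sharpen the simulation lemma, and recall that a comparison valid for every policy suffices to compare optimal policies. We use that observation too.

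**Learning with access to the state.** Lee et al. [11] study POMDPs whose states are revealed in hindsight. Their bonus-based algorithm has better dependence on the accuracy and the number of states, through a more delicate analysis. Cai et al. [3] study privileged state information, including in multi-agent problems. These results concern other algorithms.

**Tools we borrow.** Telescoping a value function along real trajectories is the standard Bellman residual decomposition; see [7] and [5, Lemma F.1]. Our simplification comes from stopping it at the first unknown pair. The union bound in Lemma A.1 is the idea behind the $\ell_1$ inequality of Weissman et al. [14], and drawing samples in advance is a standard device [10, Section 4.6]. Lemma A.3 is the exponential-moment argument of Dann et al. [4, Lemma F.4]. We prove each step in the form we need.

## 3 Background

### 3.1 Dec-POMDPs

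We work in the tabular setting of [15]. A Dec-POMDP $D$ has a finite state space $S$, a finite joint-action space $\mathbf A$, a transition kernel $P$ and a deterministic joint observation $O(s)$. Executing the *pair* $(s,\mathbf a)$ yields a reward in $[0,1]$ with mean $R(s,\mathbf a)$. Episodes last $H$ steps and start from a distribution $d_0$ that is available to the planner.

Let $\Pi$ be the set of decentralized joint policies, in which each agent acts on its own action-observation history. For a discount $\gamma\in[0,1)$, put

$$
J(\pi)=\mathbb E_\pi\sum_{t=0}^{H-1}\gamma^t r_t,\qquad V=V_{\max}=\frac1{1-\gamma}.
$$

Let $\pi^*$ maximize $J$ over $\Pi$. Training is centralized: the learner sees the states, although its policies do not.

### 3.2 Adapted R-MAX

The learner stores the first $m$ outcomes of each pair. A pair with $m$ stored outcomes is *known*, and $K$ denotes the set of known pairs.

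**Definition 3.1 (Learned model).** The model $\hat D_K$ has the same $d_0$, $H$ and $\gamma$ as $D$.

- At a known pair, it uses the empirical mean reward $\hat R$ and the empirical transition distribution $\hat P$.
- Once an unknown pair is executed, it stays in the current state and pays 1 at that step and every later step, whatever the agents do.
- It emits the recorded observation $O(s)$ at states with a known action, and a random observation elsewhere.

We write $\hat J(\pi)$ for the value of $\pi$ in this model.

> **Algorithm 1: Adapted R-MAX [15].** Start with $K=\emptyset$. At every step of every episode:
>
> 1. Act according to $\pi^*_{\hat D_K}\in\arg\max_{\pi\in\Pi}\hat J(\pi)$.
> 2. If the executed pair is unknown, store the observation, reward and next state.
> 3. If the pair has just become known, update $K$, the model and the policy.

As in the analysis of [15], planning is exact and the policy is a function of the model. Ties may be broken by any fixed rule.

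**Unknown pairs.** The absorbing behavior in Definition 3.1 is the one described in Fact A.1 of [15] and required by its optimism statement, Fact A.2. It also matches the original R-MAX [2]. The formulas in Definition 5.1 of [15], read alone, give a self-loop for *one step*, which the agents can then leave by playing a known action. Proposition 4.2 shows that the theorem cannot hold under that reading.

## 4 Sample Complexity in Tabular Dec-POMDPs

Let $\pi_k$ be the algorithm's policy at the start of episode $k$.

**Theorem 4.1.** *Let $D$ be any Dec-POMDP as in Section 3.1, and let $\varepsilon,\delta\in(0,1)$. Run Adapted R-MAX with*

$$
m=\left\lceil \frac{2V^4}{\varepsilon^2}\ln\frac{2^{|S|+2}|S||\mathbf A|}{\delta}\right\rceil
=O\!\left(\frac{\bigl(|S|+\ln(|S||\mathbf A|/\delta)\bigr)V_{\max}^2}{\varepsilon^2(1-\gamma)^2}\right).
$$

*With probability at least $1-\delta$, the number of episodes $k$ with $J(\pi^*)-J(\pi_k)>2\varepsilon$ is at most*

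$$
\frac{4m|S||\mathbf A|V}{\varepsilon}
=O\!\left(\frac{|S||\mathbf A|}{(1-\gamma)^2\varepsilon^3}\Bigl(|S|+\ln\frac{|S||\mathbf A|}{\delta}\Bigr)V_{\max}^3\right).
$$

This is Theorem 5.1 of [15], with the same order of $m$ and without the final factor $\ln(1/\delta)$ in the episode count. The proof is in Appendices A.2 and A.3.

**Proposition 4.2.** *Suppose instead that an unknown pair pays 1 and loops for one step only. Fix any rule that selects a deterministic optimal policy from the model. There is a two-state Dec-POMDP on which, for every $m$, with probability at least $1/2$, we have $J(\pi^*)-J(\pi_k)\ge 1/9$ for all sufficiently large $k$.*

The example is in Appendix A.4. It plays no part in the proof of Theorem 4.1.

## 5 Conclusion and Future Work

We derived the sample complexity of Adapted R-MAX by comparing the learned model directly with real episodes. The comparison treats one policy at a time, so decentralization requires no extra work.

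Two limitations of [15] remain. The algorithm must solve a Dec-POMDP whenever it replans, and the bound is polynomial in $|\mathbf A|$, which is exponential in the number of agents. It would be interesting to find an equally short analysis that attains the sharper rates of bonus-based methods [11].

## A Theoretical Results

### A.1 Notation

For $f:S\to[0,V]$, write

$$
Tf(s,\mathbf a)=R(s,\mathbf a)+\gamma\sum_{s'}P(s'\mid s,\mathbf a)f(s').
$$

Define $\hat Tf$ in the same way from $\hat R$ and $\hat P$.

We use Hoeffding's inequality in the following form: the average of $m$ i.i.d. variables in $[0,V]$ differs from its mean by more than $\eta$ with probability at most $2e^{-2m\eta^2/V^2}$.

### A.2 Basic Lemmas

**Lemma A.1 (One-step error).** *With probability at least $1-\delta/2$, every pair that ever becomes known satisfies*

$$
|\hat Tf(s,\mathbf a)-Tf(s,\mathbf a)|\le\frac{\varepsilon}{2V}\qquad\text{for all } f:S\to[0,V].\tag{1}
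$$

*Proof.* For each pair, draw an i.i.d. sequence of outcomes $(r,s')$ in advance, and reveal the $i$-th outcome at the pair's $i$-th execution. This leaves the law of the run unchanged. Now $\hat Tf(s,\mathbf a)$ is the average of the first $m$ values of $r+\gamma f(s')$. These lie in $[0,1+\gamma V]=[0,V]$ and have mean $Tf(s,\mathbf a)$.

Apply Hoeffding's inequality to every pair and every $f\in\{0,V\}^S$. The total failure probability is at most

$$
|S||\mathbf A|\,2^{|S|}\cdot 2e^{-m\varepsilon^2/(2V^4)}\le\delta/2 .
$$

Since $\hat Tf-Tf$ is affine in $f$, the bound extends from these vertices to the whole cube $[0,V]^S$. ∎

**Lemma A.2 (Stopped comparison).** *Fix a model $\hat D_K$ that satisfies (1) on $K$. For any joint policy $\pi$, let $p(\pi)$ be the probability that an episode of $\pi$ in $D$ executes a pair outside $K$. Then*

$$
J(\pi)-\frac\varepsilon2\;\le\;\hat J(\pi)\;\le\;J(\pi)+\frac\varepsilon2+Vp(\pi).
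$$

*Proof.* We may assume that the model emits $O(s)$ everywhere. Its observations can differ only at states with no known action, and there the agents' choices no longer affect the rewards. So $\pi$ maps histories of states and actions to actions by the same rule in $D$ and in $\hat D_K$.

Run $\pi$ in $D$. Let $\tau$ be the first $t$ with $(s_t,\mathbf a_t)\notin K$, or $H$ if there is none. The return and the raised return are

$$
G=\sum_{t<H}\gamma^tr_t,\qquad G^+=\sum_{t<\tau}\gamma^tr_t+\sum_{\tau\le t<H}\gamma^t .
$$

They satisfy $G\le G^+\le G+V\mathbf 1\{\tau<H\}$. It therefore suffices to show that $|\mathbb E G^+-\hat J(\pi)|\le\varepsilon/2$.

Write $h_t=(s_0,\mathbf a_0,\dots,s_t,\mathbf a_t)$. Let $Q(h_t)\in[0,V]$ be the expected discounted reward from step $t$ onward when $\pi$ is continued from $h_t$ *in the model*, with $Q=0$ at $t=H$. Then $\mathbb E\,Q(h_0)=\hat J(\pi)$. Since unknown pairs are absorbing, $\gamma^\tau Q(h_\tau)=\sum_{\tau\le t<H}\gamma^t$. Telescoping gives

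$$
G^+-Q(h_0)=\sum_{t<H}\gamma^t\,\mathbf 1\{t<\tau\}\,\bigl(r_t+\gamma Q(h_{t+1})-Q(h_t)\bigr).\tag{2}
$$

Condition on $h_t$, which determines whether $t<\tau$, and suppose that $t<\tau$. Let $f(s')$ be the average of $Q(h_t,s',\mathbf a')$ over the next action $\mathbf a'$ of $\pi$. The pair $(s_t,\mathbf a_t)$ is known, so

$$
\mathbb E[r_t+\gamma Q(h_{t+1})\mid h_t]=Tf(s_t,\mathbf a_t),\qquad Q(h_t)=\hat Tf(s_t,\mathbf a_t).
$$

By (1), the expectation of (2) is at most $\sum_t\gamma^t\varepsilon/(2V)\le\varepsilon/2$ in absolute value. ∎

**Lemma A.3 (Counting).** *Let $X_1,X_2,\ldots\in\{0,1\}$ be adapted to a filtration $(\mathcal F_k)$, and let $p_k=\mathbb E[X_k\mid\mathcal F_{k-1}]$. If $\sum_kX_k\le M$ always, then $\Pr[\sum_kp_k>4M]\le e^{-M}$.*

*Proof.* We have $\mathbb E[2^{-X_k}\mid\mathcal F_{k-1}]=1-p_k/2\le e^{-p_k/2}$. Hence $\prod_{k\le n}2^{-X_k}e^{p_k/2}$ has expectation at most 1. If $\sum_{k\le n}p_k>4M$, this product exceeds $2^{-M}e^{2M}\ge e^M$. Apply Markov's inequality and let $n\to\infty$. ∎

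### A.3 Sample Complexity Analysis

*Proof of Theorem 4.1.* Let $X_k$ indicate that episode $k$ executes an unknown pair. Every such episode stores a new outcome, so $\sum_kX_k\le M:=m|S||\mathbf A|$. Within an episode, the policy cannot change before an unknown pair is executed. Given the earlier episodes, $X_k$ therefore has mean $p_k=p(\pi_k)$, computed with the known set at the start of episode $k$.

Since $M\ge\ln(2/\delta)$, Lemmas A.1 and A.3 show that, with probability at least $1-\delta$, both (1) and $\sum_kp_k\le4M$ hold. On this event, apply Lemma A.2 to $\pi^*$ and $\pi_k$ in the model at the start of episode $k$. As $\pi_k$ maximizes $\hat J$,

$$
J(\pi^*)\le\hat J(\pi^*)+\frac\varepsilon2\le\hat J(\pi_k)+\frac\varepsilon2\le J(\pi_k)+\varepsilon+Vp_k .
$$

Every episode with $J(\pi^*)-J(\pi_k)>2\varepsilon$ thus has $p_k>\varepsilon/V$. There are at most $4MV/\varepsilon$ such episodes. ∎

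**Remark.** If planning is only $\varepsilon/2$-optimal, for example because it uses Monte Carlo rollouts, the last display gains $\varepsilon/2$ and the bound doubles. Also counting policies adopted in mid-episode adds at most $|S||\mathbf A|$ episodes, since the model changes at most that many times.

### A.4 One-Step Self-Loops

*Proof of Proposition 4.2.* Take one agent with a constant observation and two actions, and let $H=2$ and $\gamma=1/2$. The states are $x$ and $y$, with $d_0(x)=5/9$ and $d_0(y)=4/9$. A deterministic policy is a word of two actions.

The initial model does not depend on the true rewards or transitions. Call the first action of its selected policy $a$, and call the other action $b$. Define the environment by:

| Pair | $(x,a)$ | $(y,a)$ | $(x,b)$ | $(y,b)$ |
|---|---|---|---|---|
| Reward | 0 | 1 | 1 | 0 |
| Next state | $x$ | $x$ | $x$ | $y$ |

Then $J(ab)=17/18$ and $J(bb)=15/18$.

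The initial policy never executes $(y,b)$, and learning $(x,b)$ does not alter the model. So this policy remains in use until $(x,a)$ or $(y,a)$ becomes known. Under it, every episode starting at $x$ executes $(x,a)$. The pair $(y,a)$ is executed only in episodes starting at $y$, once in each. With probability at least $1/2$, at least $m$ of the first $2m-1$ episodes start at $x$. In that case, $(x,a)$ becomes known in an episode that ends with $(y,a)$ still unknown.

From then on, as long as $(y,a)$ is unknown, every transition of the model is a self-loop. In the model, action $a$ earns $4/9$ per step in expectation, while $b$ earns at least $5/9$. The unique optimal word is therefore $bb$. This policy never executes $(y,a)$, so it is played forever, at a loss of at least $J(ab)-J(bb)=1/9$. ∎
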